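\documentclass[journal]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Undecidability of Transient Stability and Unbounded Conservativeness of Set-Point Design in DC Microgrids}
\author{Claude}
\date{Autonomous unpublished manuscript}
\allowdisplaybreaks[4]
\begin{document}
\maketitle

\begin{abstract}
A DC microgrid with constant power loads (CPLs) can be given a prescribed region of attraction (ROA) by raising its voltage set-points. Existing design methods use sufficient conditions and may ask for more voltage than is needed. This paper proves that no algorithm, however slow, can bound this conservativeness in the worst case. There is one fixed radial topology, with one source, one CPL, and passive elements of rational values, on which the least set-point that places a given operating range in the ROA cannot be approximated within any constant factor. This holds whether or not the linearization is required to be Hurwitz. On the same topology, transient stability at a given set-point is undecidable if marginal linearizations are allowed, and NP-hard if the linearization is Hurwitz. We first show that, by choosing only the passive network, a single CPL can be made to generate arbitrary amplitude equations to any finite order. We then construct amplitude equations that search for integer zeros of a polynomial. The resulting microgrids are finely tuned, and no claim is made about typical ones.
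\end{abstract}

\section{Introduction}

Many loads in a DC microgrid are regulated to draw constant power. A constant power load (CPL) has a negative incremental conductance, which offsets the damping of the network. An operator therefore needs set-points for which the region of attraction (ROA) contains every state that a disturbance may produce.

Many sufficient conditions are available. Local stability can be certified by linear matrix inequalities~\cite{liu2018} or passivity~\cite{sun}. Inner estimates of the ROA follow from quadratic Lyapunov functions and mixed potentials~\cite{herrera,marx,cavanagh}. Liu, Zhang, Conejo, and Qiu~\cite{source} turned such an estimate into a design method for general topologies. They showed that a prescribed operating range lies in the ROA once the steady-state load voltages exceed computable thresholds.

To assess the method, they compared its output with the \emph{borderline design}, the least set-point that actually achieves the objective. On a one-bus circuit the relative difference (RD) was between $0.08$ and $0.27$. They could not compute the true ROA of a 14-bus network, and they expected the RD to grow with the network size. This leaves a basic question: can a better method find the borderline design, or at least come within a guaranteed factor of it?

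Negative results are known for general dynamical systems. Stability is NP-hard for cubic vector fields~\cite{ahmadi} and undecidable for saturated linear systems~\cite{blondel}. The ROA of a computable vector field can be non-computable~\cite{zhong,graca}. Most recently, Lyapunov stability~\cite{korda} and asymptotic stability~\cite{shevchenko} of polynomial vector fields were proved undecidable, which answers a question of Arnold.

These results do not settle the question above, for three reasons. First, they encode a computation in freely chosen nonlinear terms or couplings. In a microgrid the nonlinearity is the fixed law $p/v$, and the rest is a passive, reciprocal circuit. Second, they concern exactly specified equations, whereas a reduced model of a circuit has remainder terms that cannot be prescribed. Third, the difficulty of verifying one operating point does not prevent approximate design, because a slightly higher set-point might be easy to certify.

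This paper overcomes these obstacles and answers the question in the negative. Its contributions are as follows.
\begin{itemize}
\item We prove that on one fixed radial topology with one source and one CPL, no algorithm approximates the borderline design within a constant factor for all rational element values and operating ranges. In particular, no function of the network size bounds the worst-case RD of any design method.
\item We prove that the existence of a small-signal stable design with the prescribed ROA, within given set-point limits, is undecidable. Verifying a given operating point is undecidable when marginal linearizations are allowed, and NP-hard when they are not.
\item We prove a realization result of independent interest. Up to a time scaling, a single CPL on a passive tree produces arbitrary polynomial growth rates, without constant or linear terms, for any number of oscillatory modes.
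\end{itemize}

The realization result is closest to the theorems for scalar delay equations of Faria and Magalh\~aes~\cite{faria} and Choi and LeBlanc~\cite{choi}. Those works choose the nonlinearity, while here only the linear part is free. Our argument rests on the Manley--Rowe relations~\cite{manley} and on Foster-type synthesis~\cite{foster}. The use of trigonometric functions to recognize integers goes back to Richardson~\cite{richardson}.

Section~\ref{sec:pre} gives the model and the results that we cite, and Section~\ref{sec:ps} defines the design problem. Section~\ref{sec:main} develops the main theorem. Section~\ref{sec:case} examines a three-bus example, and Section~\ref{sec:con} concludes. The longer proofs are in the appendices.

\section{Preliminary}\label{sec:pre}

\subsection{Notation}
We write $\ii=\sqrt{-1}$ and let $e_j$ be the $j$-th unit vector. For $k\in\mathbb Z^m$, let $|k|=\sum_j|k_j|$. A matrix is \emph{Hurwitz} if its spectrum lies in the open left half-plane, and \emph{unstable} if it has an eigenvalue with positive real part. The $N$-jet of a function at a point is its Taylor polynomial of degree $N$. An \emph{algorithm} is a Turing machine that halts on every valid input.

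\subsection{DC Microgrid Model}
We use the model of~\cite{source} with one source and one CPL. Each line is a resistor in series with an inductor, and each bus has a shunt capacitor and a shunt resistor. One bus is fed by a voltage source $u$ through a resistance $R_{\text s}$. One bus carries a CPL of demand $p>0$. With $x$ collecting the line currents and bus voltages,
\begin{equation}\label{eq:model}
D\dot x=Ax+B_2\frac{u}{R_{\text s}}-B_1\frac{p}{C_1x}.
\end{equation}
Here $D$ is positive diagonal, $A+A^\top\prec0$, and $C_1=B_1^\top$ extracts the load voltage. The impedance and admittance seen by the load are
\[
Z(s)=C_1(sD-A)^{-1}B_1,\qquad Y(s)=1/Z(s).
\]

An operating point $x^e$ is determined by its load voltage $v^e>0$. By Th\'evenin's theorem, its set-point is
\begin{equation}\label{eq:u}
u=\gamma\left(v^e+Z(0)p/v^e\right),
\end{equation}
where $\gamma>0$ is a rational function of the resistances. Its Jacobian is $J(h)=D^{-1}(A+hB_1C_1)$, with $h=p/(v^e)^2$. We have
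\[
\det(sD-A-hB_1C_1)=\det(sD-A)\,(1-hZ(s)).
\]
Hence the eigenvalues of $J(h)$ in the closed right half-plane are the roots of $Y(s)=h$ there. In particular, $J(h)$ has a positive real eigenvalue when $h>Y(0)$, which is the low-voltage branch of~\eqref{eq:u}.

\subsection{Center Manifolds}\label{sec:cm}
We use the following form of the center manifold theorem~\cite{vander}. Consider a smooth system with parameters that has the equilibrium $\chi=0$ for all parameter values. Suppose that its Jacobian at parameter zero is not unstable. After a modification outside a small neighborhood, the system has an invariant center manifold that contains these equilibria. The manifold has any prescribed finite smoothness, jointly in state and parameters. Every solution is \emph{shadowed} by a solution on the manifold, with error at most $Ce^{-ct}|\chi(0)|$. The constants $C,c>0$ are uniform for small parameters.

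\subsection{Diophantine Equations}\label{sec:dio}
There are integers $l,d$ such that no algorithm decides whether an integer polynomial $P$ in $l$ variables, of degree at most $d$, has a zero in $\mathbb Z^l$~\cite{mati}. We fix such $l\ge8$ and $d\ge4$. A \emph{zero} of $P$ always means an integer zero.

It is NP-complete to decide whether $ax^2+by=c$ is solvable in natural numbers, for positive integers $a,b,c$~\cite{manders}. Expressing $x$ and $y$ through sums of four squares turns this equation into a polynomial of the above class. All its zeros $\mathbf n$ satisfy $|\mathbf n|_\infty\le c$.

\section{Problem Statement}\label{sec:ps}
An \emph{instance} consists of a microgrid with positive rational element values and demand, together with a rational vector $\Delta\bar x>0$. The operating range is the box $\mathcal X^{\text o}=[x^e-\Delta\bar x,\,x^e+\Delta\bar x]$.

\begin{definition}
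An operating point is \emph{secure} if it is asymptotically stable and its ROA contains $\mathcal X^{\text o}$. It is \emph{strictly secure} if, in addition, $J(h)$ is Hurwitz. The borderline designs $u^\star$ and $u^\star_{\text s}$ are the infima of the set-points of secure and strictly secure operating points, respectively.
\end{definition}

Security is the property called transient stability with a guaranteed ROA in~\cite{source}. Strict security is what the certificate of that paper delivers. We treat both, so that the conclusion does not depend on whether marginal operating points are accepted.

A design method that returns a secure set-point $\hat u$ has RD equal to $\hat u/u^\star-1$. We ask whether some algorithm keeps this quantity, or its analogue for $u_{\text s}^\star$, bounded.

\begin{rem}\label{rem:exist}
Both borderline designs are positive by~\eqref{eq:u}, and both are finite. Indeed, let $\Delta x=x-x^e$ and $\Delta v=C_1\Delta x$. The derivative of $\frac12\Delta x^\top D\Delta x$ is
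\[
\Delta x^\top A\Delta x+\frac{p\,\Delta v^2}{v^e(v^e+\Delta v)}.
\]
For large $v^e$, this is negative definite on a sub-level set that contains the operating range. Thus a strictly secure design is always easy to find, and only its quality is in question.
\end{rem}

\section{Transient Stability Analysis and Limits of Control}\label{sec:main}
The argument has three steps: 1) we relate the amplitude equations of a microgrid to finitely many Taylor coefficients of $Y$; 2) we realize these coefficients by a passive tree that is unstable over a wide range of other voltages; 3) we choose amplitude equations whose ROA depends on whether $P$ has a zero.

\subsection{Amplitude Equations}
Let $p=1$ and $h=1+\mu$, so that $\mu$ represents the set-point. With $\chi=(x^e-x)/v^e$ and $y=C_1\chi$, model~\eqref{eq:model} becomes
\begin{equation}\label{eq:lure}
D\dot\chi=A\chi+B_1(y+\phi),\quad \phi=\mu y+\frac{(1+\mu)y^2}{1-y}.
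\end{equation}

Fix $m\ge1$ and $N\ge2$, and let $\omega_j=(4N+3)^{j-1}$ for $j=1,\dots,m$. The points $\ii k\cdot\omega$ with $|k|\le2N+1$ are distinct. We call them the \emph{nodes}. We consider admittances whose $N$-jets at the nodes have the form
\begin{align*}
Y(\ii\omega_j+\ii x)-1&=\textstyle\sum_{n\ge1}a_{j,n}x^n,\qquad a_{j,1}\ne0,\\
\big(Y(\ii k\cdot\omega+\ii x)-1\big)^{-1}&=\textstyle\sum_{n\ge0}g_{k,n}x^n,\qquad |k|\ne1.
\end{align*}
The coefficients with $n\le N$ are the \emph{data} of $Y$. They satisfy $g_{-k,n}=(-1)^n\bar g_{k,n}$. In the formal calculation below, all other coefficients are set to zero.

Consider formal series in $z\in\mathbb C^m$, $\bar z$, and $\mu$, and put $\rho_j=|z_j|^2$. The monomial $z^{\mathbf a}\bar z^{\mathbf b}\mu^c$ has \emph{order} $|\mathbf a|+|\mathbf b|+2c$ and \emph{harmonic} $\mathbf a-\mathbf b$. A subscript $k$ selects the terms of harmonic $k$. For series in $(\rho,\mu)$, \emph{degree} means ordinary degree.

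We seek a real series $y$ and series $\lambda_j(\rho,\mu)$, all without constant terms, for which $\dot z_j=(\ii\omega_j+\lambda_j)z_j$ solves~\eqref{eq:lure}. With
\[
\mathcal M=-\ii\sum_j\left(\lambda_jz_j\partial_{z_j}+\bar\lambda_j\bar z_j\partial_{\bar z_j}\right),
\]
the conditions are
\begin{subequations}\label{eq:hb}
\begin{align}
&y_{e_j}=z_j,\qquad \textstyle\sum_n a_{j,n}\mathcal M^nz_j=\phi_{e_j},\\
&y_k=\textstyle\sum_n g_{k,n}\mathcal M^n\phi_k\qquad(|k|\ne1).
\end{align}
\end{subequations}
Since $\mathcal Mz_j=-\ii\lambda_jz_j$, these equations give the terms of $y$ and $z_j\lambda_j$ of each order from those of lower order. They therefore have a unique solution, and $y$ vanishes at $z=0$.

The formal amplitude equations are $\dot\rho_j=2\rho_j\Re\lambda_j$. Call a real polynomial vector $F=(F_1,\dots,F_m)$ \emph{admissible} if all its monomials have degree between $2$ and $N$ in $(\rho,\mu)$.

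\begin{lem}\label{lem:nf}
Fix real, rational base data with all $g_{k,0}>0$ and $a_{j,1}=c/\omega_j$ for some $c>0$. There is a map from the admissible $F$ near zero to data, such that $2\Re\lambda_j=F_j$ through degree $N$. The map is given by rational functions over $\mathbb Q$, sends $0$ to the base data, and leaves $g_{0,0}$ and the $a_{j,1}$ unchanged.
\end{lem}

The proof is in Appendix~\ref{app:nf}. Physically, the CPL mixes the modes, and the susceptance at each combination frequency controls one exchange of energy among them.

\subsection{Network Realization}
The network has two parts. The \emph{core} is a star whose center, the \emph{hub}, carries the source. The hub has capacitance $C_0$, shunt conductance $1/6$, and $R_{\text s}=6$. Consider a leaf whose line has resistance and inductance $1/c$, and whose bus has capacitance and conductance $c/\eta^2$. Its admittance is $c\Lambda_\eta$, where
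\[
\Lambda_\eta(s)=\frac{s+1}{(s+1)^2+\eta^2}.
\]
The admittance of the core at the hub is therefore
\begin{equation}\label{eq:core}
Y_{\text c}(s)=C_0s+\tfrac13+\textstyle\sum_ic_i\Lambda_{\eta_i}(s).
\end{equation}
Let $\mathcal J$ be the real vector space of conjugate-symmetric families of $N$-jets at the nodes.

\begin{lem}\label{lem:core}
There is a core with positive rational values such that:
\begin{itemize}
\item[a)] the only zeros of $Y_{\text c}-4/3$ in the closed right half-plane are simple zeros at $\pm\ii\omega_j$;
\item[b)] $Y=(1/4+1/Y_{\text c})^{-1}$ has base data as in Lemma~\ref{lem:nf}, and $1<Y(0)<2$;
\item[c)] the jets of some of the $\Lambda_{\eta_i}$ form a basis of $\mathcal J$.
\end{itemize}
\end{lem}

We call the weights $c_i$ of this basis the \emph{tuning weights}.

The second part, the \emph{gate}, has three buses: the load bus, a junction, and a trap bus. Lines connect the junction to the other two and to the hub. The line to the hub has resistance $1/4$.

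\begin{lem}\label{lem:gate}
Let $0<h_-<1-\mu_1<1$. The gate has positive rational values for which, with the hub grounded, its Jacobian is Hurwitz at $h=1$ and unstable for all
\[
h\in[h_-,1-\mu_1]\cup[1+\mu_1,2].
\]
Its shunt conductances and its two other line resistances can be taken arbitrarily small.
\end{lem}

These lemmas are proved in Appendices~\ref{app:core} and~\ref{app:gate}. Joining the two parts gives a tree $\mathcal T(m,N)$ that depends only on $m$ and $N$.

\begin{prop}\label{prop:real}
Let $F(\rho,\mu,\alpha)$ be a polynomial vector with rational coefficients that is admissible for each value of a parameter vector $\alpha$. There are $\varepsilon>0$ and element values on $\mathcal T(m,N)$, given by rational functions of $\alpha$ over $\mathbb Q$ that are finite and positive at $\alpha=0$, with the following properties for small $\alpha$.
\begin{itemize}
\item[a)] $J(1)$ has simple eigenvalues $\pm\ii\omega_j$, its other eigenvalues have negative real parts, and $1<Y(0)<2$.
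\item[b)] In suitable coordinates on the center manifold, with $r=\sum_j\rho_j$ and uniformly in $\alpha$,
\begin{equation}\label{eq:amp}
\dot\rho_j=\varepsilon\rho_jF_j(\rho,\mu,\alpha)+O\big(r(r+|\mu|)^{N+1/2}\big).
\end{equation}
The eigenvalue of $J(1+\mu)$ near $\ii\omega_j$ has real part $\frac\varepsilon2F_j(0,\mu,\alpha)+O(|\mu|^{N+1})$.
\item[c)] Suppose that $F_1(0,\mu,0)$ is an even power of $\mu$, and let $h_->0$ be given. The values can then be chosen so that, at $\alpha=0$, $J(h)$ is unstable for all $h\ge h_-$ other than $h=1$.
\end{itemize}
\end{prop}

The proof is in Appendix~\ref{app:real}.

\subsection{Searching for Integer Zeros}
We next build a system that scans integer vectors and tolerates errors of polynomial size. Let $\|P\|$ be one plus the sum of the absolute values of the coefficients of $P$. Choose $0<\alpha_0\le1/\|P\|$. Let $\alpha$ list $\alpha_0$ and the coefficients of $\alpha_0P$, so that $|\alpha|_1=\alpha_0\|P\|\le1$.

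For small $\nu>0$, put
\[
\delta=\nu^{2d+2},\quad T=\delta^{-4l-5},\quad \beta(X)=\frac1{1+(X/\delta^3)^{4l+8}}.
\]
The state is $\xi=(q_j,w_j)_{j=0}^l\in\mathbb C^{2l+2}$. Let $X_0=4\Re q_0$, and let $X_j=\nu^{-1}\Re q_j$ for $j\ge1$. Define $\xi'=f(\xi,\nu)$ by
\begin{subequations}
\begin{align}
q_j'&=(\ii\delta^{4j}+1-|q_j|^2)q_j,\label{eq:q}\\
w_j'&=\ii X_j'w_j+\beta(X_j)(1-w_j),
\end{align}
\end{subequations}
where $X_j'$ is computed from~\eqref{eq:q}. The oscillators $q_j$ sweep $X$ through a large box. The variable $w_j$ tracks $e^{\ii X_j}$ and is corrected each time $X_j$ passes through zero.

Let $\hat P(X)=(2X_0)^dP\big(\frac{X_1}{2X_0},\dots,\frac{X_l}{2X_0}\big)$, and define
\begin{align*}
U&=\textstyle\sum_{j\ge0}\left[(|q_j|^2-1)^2+(|w_j|^2-1)^2\right],\\
Q&=|w_0+1|^2+\textstyle\sum_{j\ge1}|w_j-1|^2+\big(\alpha_0\hat P(X)\big)^2.
\end{align*}
Note that $Q$ is a polynomial in $\xi$, $\bar\xi$, $\alpha$, and $1/\nu$. Let $\mathcal K$ be the set where all $|q_j|\le2$ and $|w_j|\le4$. Let $\xi^*$ be the point where all $q_j=\ii$ and $w_j=1$.

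\begin{lem}\label{lem:search}
Let $\nu\le2\alpha_0$, and let $\nu$ be small in terms of $l$ and $d$. Let $\xi(\tau)$ be a $C^1$ curve in $\mathcal K$ with $U(\xi(0))\le1/4$ and $|\xi'-f(\xi,\nu)|\le\delta^{4l+9}$. Then $\xi$ does not reach the boundary of $\mathcal K$, and for $\tau\ge T$:
\begin{itemize}
\item[a)] $U\le\delta^3$;
\item[b)] if $P$ has no zero, then $Q\ge\delta$;
\item[c)] if $P$ has a zero with $|\mathbf n|_\infty\le1/(7\nu)$, then $Q\le\delta^3$ at some time in every interval of length $T$.
\end{itemize}
If $\xi(0)=\xi^*$, then a) and b) hold for all $\tau\ge0$.
\end{lem}

We run this system on the ratios $\rho_j/r$ and let its outcome drive the total amplitude $r$. Given $r_0>0$, a \emph{perturbed solution} for $F$ is a $C^1$ curve $\rho:[0,\infty)\to[0,\infty)^m$ such that, for all $j$,
\begin{equation}\label{eq:pert}
|\dot\rho_j-\rho_jF_j|\le r(r+|\mu|)^N\quad\text{whenever }r\le r_0.
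\end{equation}

\begin{prop}\label{prop:dyn}
Let $m=4l+5$. There are integers $M'\ge1$ and $N>2M'+2$, and families $F^{\mathrm I},F^{\mathrm{II}}$ as in Proposition~\ref{prop:real}, with
\begin{equation}\label{eq:lin}
F^{\mathrm I}_j(0,\mu,\alpha)=\mu^{2M'}(\mu^2-\alpha_0),\quad F^{\mathrm{II}}_j(0,\mu,\alpha)=\mu^2.
\end{equation}
For each small $r_0$, the following hold when $|\mu|$ and $|\alpha|_1$ are below bounds that do not depend on $P$.
\begin{itemize}
\item[a)] Let $0<\mu^2\le\alpha_0/2$, and let $P$ have a zero with $|\mathbf n|_\infty\le1/(7\mu^2)$. Every perturbed solution for $F^{\mathrm I}$ with $r(0)\le r_0/3$ stays in $r\le r_0$ and tends to zero.
\item[b)] Let $0<\mu^2\le2\alpha_0$, and let $P$ have no zero. From some point with $r=\mu^2$, every perturbed solution for $F^{\mathrm I}$ stays in $\mu^2\le r\le r_0$.
\item[c)] Let $\mu=0$, and let $P$ have no zero. Every perturbed solution for $F^{\mathrm{II}}$ with $r(0)\le r_0/3$ satisfies $r(t)\le2r(0)$ and tends to zero.
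\item[d)] Let $\mu=0$, and let $P$ have a zero. From some point with $r=\alpha_0$, every perturbed solution for $F^{\mathrm{II}}$ stays in $r\le\alpha_0$ and does not tend to zero.
\end{itemize}
\end{prop}

The proofs are in Appendices~\ref{app:search} and~\ref{app:dyn}.

\subsection{Control Synthesis}
We can now state the main result.

\begin{thm}\label{thm:main}
There is a fixed tree, with one source bus and one CPL bus, such that the following hold for instances on this tree.
\begin{itemize}
\item[a)] For no $K\ge1$ is there an algorithm that always returns a rational $\hat u$ with $u^\star\le\hat u\le Ku^\star$. The same is true with $u^\star_{\text s}$ in place of $u^\star$.
\item[b)] No algorithm decides whether a given rational interval contains the set-point of a strictly secure operating point.
\item[c)] No algorithm decides whether a given rational operating point is secure.
\item[d)] Restricted to operating points with a Hurwitz Jacobian, the problem in c) is NP-hard.
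\end{itemize}
\end{thm}

\begin{proof}
Take the tree $\mathcal T(m,N)$, with $m$ and $N$ from Proposition~\ref{prop:dyn}. Fix an integer $K\ge1$ and put $h_-=(4K)^{-2}$. Apply Proposition~\ref{prop:real} to $F^{\mathrm I}$ or to $F^{\mathrm{II}}$. By~\eqref{eq:lin}, its part c) applies in both cases.

We first fix the constants. By~\eqref{eq:amp}, solutions on the center manifold satisfy~\eqref{eq:pert} in the time $\varepsilon t$, provided that $r_0$ and $|\mu|$ are small. Fix such an $r_0$. By Section~\ref{sec:cm}, there is a rational $\Delta\bar x>0$, independent of small $(\mu,\alpha)$, with the following property. Every solution from $\mathcal X^{\text o}$ has a shadow with $r(0)\le r_0/3$, and it stays in the unmodified neighborhood while its shadow has $r\le r_0$.

Choose rational $\mu_0,\alpha_*>0$ so small that both propositions apply for $|\mu|\le\mu_0$ and $|\alpha|_1\le\alpha_*$. Require also that the points of the manifold with $r\le\max(\mu_0^2,\alpha_*)$ lie in $\mathcal X^{\text o}$. Finally, decrease $\alpha_*$ until
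\begin{equation}\label{eq:far}
J(h)\text{ is unstable if }h\ge h_-\text{ and }|h-1|\ge\mu_0.
\end{equation}
This is possible by compactness for $h\le2$, and it follows from $Y(0)<2$ for $h>2$.

Given $P$, put $\alpha_0=\alpha_*/\|P\|$. The element values are fixed rational functions of $\alpha$, so the instance is computable from $P$ in polynomial time.

\emph{The family $F^{\mathrm I}$.} Let $0<|\mu|\le\mu_0$. By~\eqref{eq:lin} and $N>2M'+2$, the Jacobian is Hurwitz if $\mu^2\le\alpha_0/2$ and unstable if $\mu^2\ge2\alpha_0$. If $P$ has a zero, Proposition~\ref{prop:dyn}a) shows that every sufficiently small $\mu\ne0$ is strictly secure. If $P$ has no zero, Proposition~\ref{prop:dyn}b) shows that no such $\mu$ with $\mu^2\le2\alpha_0$ is secure. Moreover, $J(1)$ is not Hurwitz. By~\eqref{eq:far}, no operating point with $v^e\le4K$ is then strictly secure.

Since $Z(0)<1$, equation~\eqref{eq:u} gives
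\begin{equation}\label{eq:gap}
\begin{aligned}
u^\star_{\text s}&<3\gamma&&\text{if $P$ has a zero},\\
u^\star_{\text s}&\ge4K\gamma&&\text{otherwise}.
\end{aligned}
\end{equation}
Comparing $\hat u$ with $3K\gamma$ would decide whether $P$ has a zero. This proves a) for $u^\star_{\text s}$. The interval $[0,3\gamma]$ proves b).

For d), take $P$ from the NP-complete problem in Section~\ref{sec:dio}. Choose a rational $v^e$ of polynomial bit length with
\[
0<\mu^2\le\min\{\mu_0^2,\ \alpha_0/2,\ 1/(7c)\}.
\]
The Jacobian is Hurwitz, and the operating point is secure exactly when $P$ has a zero.

\emph{The family $F^{\mathrm{II}}$.} By~\eqref{eq:lin} and~\eqref{eq:far}, every operating point with $v^e\le4K$ and $v^e\ne1$ is unstable. By Proposition~\ref{prop:dyn}c) and d) and the shadowing estimate, $v^e=1$ is secure exactly when $P$ has no zero. This proves c). It also gives~\eqref{eq:gap} for $u^\star$ with the two cases exchanged, which completes a).
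\end{proof}

\subsection{Discussions}

\subsubsection{Consequences for Design Methods}
Consider any terminating method that always returns a secure set-point. By Theorem~\ref{thm:main}a), its RD is unbounded on one fixed topology. This covers quadratic and polynomial Lyapunov functions, sum-of-squares programs, and validated simulation. A bound on the RD must therefore involve the element values or the operating range, or restrict the topology. The conclusion carries over to every larger model class, including meshed networks with many CPLs.

\subsubsection{Scope}
The theorem is a worst-case statement about exact data. The tree is large, the element values span widely separated scales, and the operating range is small. The element values and the range depend on $K$, although the tree does not. The strictly secure points in the proof have Hurwitz Jacobians but very little damping, so the theorem does not address designs with a prescribed damping margin. The instances for part c) have imaginary eigenvalues. For a given operating point with a Hurwitz Jacobian, we prove NP-hardness only.

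\section{Case Study}\label{sec:case}
The gate alone shows how a voltage threshold can be arbitrarily conservative. Consider the three-bus microgrid in which a source with $R_{\text s}=1/4$ feeds the junction directly. Let $p=1$. Give the load bus capacitance $1$, the junction capacitance $1/2$, and the line between them inductance $L=0.26$.

Without the trap and the small losses, the characteristic polynomial~\eqref{eq:cubic} at $h=1$ is
\[
0.13s^3+0.91s^2+0.46s+3.
\]
It is Hurwitz, since $0.91\cdot0.46>0.13\cdot3$. By Appendix~\ref{app:gate}, a weakly coupled trap tuned to the frequency $L^{-1/2}$ adds a mode whose damping has the sign of $4-1/(Lh)$. This is positive at $h=1$ and negative for $h\le0.96$.

Given $K\ge1$, take the trap weak enough and the losses and operating range small enough. Then $v^e=1$ is strictly secure, while every $v^e\in[1.03,2K]$ is unstable. The condition of~\cite{source} accepts all voltages above a threshold, so that threshold must exceed $2K$. By~\eqref{eq:u}, the resulting RD exceeds $K-1$.

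In this example an eigenvalue scan would reveal the stable window. In the instances of Theorem~\ref{thm:main} the location of the window is also known, but no algorithm can tell in general whether it contains a secure point.

\section{Conclusion}\label{sec:con}
A set-point that guarantees a prescribed ROA can always be found for the microgrids considered here. However, no algorithm can always come within a constant factor of the least such set-point, even on a fixed radial network with one source and one CPL. The reason is that a passive network can shape the mode interactions of a single CPL to any finite order. It remains to determine the smallest topology for which this happens, and whether security is decidable at a given operating point with a Hurwitz Jacobian.

\appendices

\section{Justification of Lemma~\ref{lem:nf}}\label{app:nf}
Give $g_{k,n}$ the \emph{level} $|k|+n$, and give $a_{j,n}$ the level $1+n$. We vary only the data of levels $3,\dots,N+1$ at nonzero nodes. The coefficients of the solution of~\eqref{eq:hb} are polynomials over $\mathbb Q(\ii)$ in the real and imaginary parts of these data.

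Give $z^{\mathbf a}\bar z^{\mathbf b}\mu^c$ the \emph{weight} $c+\sum_j\max(\mathbf a_j,\mathbf b_j)$. For a monomial of harmonic $k$, this equals $(\text{order}+|k|)/2$, so it lies between $|k|$ and the order. The series whose monomials have weight at least $\ell$ form an ideal $I_\ell$. The operator $\mathcal M$ preserves harmonics and raises weights by at least one. The terms of degree $\ell-1$ in $\lambda_j$ correspond to the terms of $z_j\lambda_j$ of weight $\ell$ and order $2\ell-1$.

\emph{Step 1: Triangularity.} In~\eqref{eq:hb}, each datum multiplies terms whose weight is at least its level. Solving the recursion modulo $I_{\ell+1}$ shows that $y$ and $z_j\lambda_j$, modulo $I_{\ell+1}$, depend only on data of level at most $\ell$.

\emph{Step 2: Affine dependence.} Fix the data below level $\ell\ge3$, and change those of level $\ell$ from their base values. Denote the resulting differences by tildes. By Step~1, $\tilde y$ and $z_j\tilde\lambda_j$ lie in $I_\ell$.

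Work modulo $I_{\ell+1}$ and the terms of order at least $2\ell$. Then $I_\ell^2$ and $\mathcal MI_\ell$ vanish, and $\tilde{\mathcal M}$ annihilates all terms of order at least two. Hence $\mathcal M^n\phi_k$ is unchanged for $n\ge1$, and $\mathcal M^nz_j$ is unchanged for $n\ge2$. Also, $\tilde\phi=(\partial\phi/\partial y)\tilde y$, with the derivative taken at the original solution. This has order greater than $\ell$, so $\tilde\phi_k$ vanishes when $|k|=\ell$.

Thus no product of two differences remains in~\eqref{eq:hb}. The differences obey a linear recursion whose source is real-linear in the change of data. It follows that the degree $\ell-1$ part of $\lambda$ is real-affine in the data of level $\ell$.

\emph{Step 3: Surjectivity.} Put $\varpi=\Im\lambda$ and $\mathcal R_j=z_j\partial_{z_j}-\bar z_j\partial_{\bar z_j}$. Then
\begin{equation}\label{eq:split}
\mathcal M=\sum_j\varpi_j\mathcal R_j-\ii\sum_j(\Re\lambda_j)(z_j\partial_{z_j}+\bar z_j\partial_{\bar z_j}).
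\end{equation}
The first sum multiplies harmonic $k$ by $k\cdot\varpi$. For real data, induction on the order shows that $y$ has real coefficients and $\Re\lambda=0$.

Since $\phi$ is a function of $y$ and $\mu$, the series $\phi\,\mathcal R_jy$ is in the range of $\mathcal R_j$. It therefore has no zero harmonic. This gives the Manley--Rowe identity
\begin{equation}\label{eq:mr}
\sum\nolimits_k'\,k\,\Im(\bar y_k\phi_k)=0.
\end{equation}
The prime selects one vector from each nonzero pair $\pm k$, including each $e_j$.

Keep the data below level $\ell$ at their base values, and compute modulo $I_{\ell+1}$. By Step~1, $\Re\lambda$ starts in degree $\ell-1$. Among the nonzero harmonics, the second sum in~\eqref{eq:split} therefore acts only on the monomials $z_j$ and $\bar z_j$.

Let $\varpi^1$ be the linear part of $\varpi$, and let $\rho^{[k]}=\prod_j\rho_j^{|k_j|}$. For $2\le|k|\le\ell$, let $t_k$ be the coefficient of the monomial of order $|k|$ in $\phi_k$. It is a nonempty sum of products of numbers $g_{k',0}$ with $2\le|k'|<|k|$, so $t_k>0$. Substituting~\eqref{eq:hb} in~\eqref{eq:mr} gives
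\begin{equation}\label{eq:onto}
\big(a_{j,1}\rho_j\Re\lambda_j\big)_j=\sum\nolimits'_{|k|\le\ell}\ \gamma_k\,k\,(k\cdot\varpi^1)^{\ell-|k|}\rho^{[k]}.
\end{equation}
Here $\gamma_{e_j}=\Im a_{j,\ell-1}$, and $\gamma_k=-t_k^2\Im g_{k,\ell-|k|}$ for $|k|\ge2$. These real numbers can be chosen freely.

By~\eqref{eq:hb}, the coefficient of $\mu$ in $k\cdot\varpi^1$ is $k\cdot\omega/c\ne0$. For a nonzero multi-index $\mathbf a$, the vectors $k$ with $|k_j|=\mathbf a_j$ for all $j$ span the $e_j$ with $\mathbf a_j\ge1$. Downward induction on $|\mathbf a|$, starting from $\ell$, shows that the right side of~\eqref{eq:onto} attains every $e_j\rho^{\mathbf a}\mu^{\ell-|\mathbf a|}$ with $\mathbf a_j\ge1$. So the degree $\ell-1$ part of $\Re\lambda$ can be prescribed arbitrarily.

\emph{Step 4: Solution.} Surjectivity persists when the lower data are near their base values. For $\ell=3,\dots,N+1$ in turn, solve the affine equation for level $\ell$ using a fixed nonsingular minor. The solution is rational over $\mathbb Q$ in the coefficients of $F$, and equals the base data at $F=0$. The linear part of $\Re\lambda$ remains zero by Step~1.\hfill$\square$

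\section{Justification of Lemma~\ref{lem:core}}\label{app:core}
We first show that the jets of $\Lambda_\eta$, for rational $\eta>0$, span $\mathcal J$. Suppose that a functional $\mathcal L$ annihilates them. Extend it complex-linearly and put $R(\zeta)=\mathcal L[(s+1-\zeta)^{-1}]$. Then $R(\ii\eta)+R(-\ii\eta)=0$, so $R(\zeta)=-R(-\zeta)$ identically. All poles of $R$ lie on $\Re\zeta=1$, so $R$ has none. Hence $\mathcal L=0$. Fix a basis $\Lambda_{\eta_1},\dots,\Lambda_{\eta_n}$.

Next, define
\[
E(s)=\frac{\prod_j(s^2+\omega_j^2)}{(s+2)^{2m-1}}\exp q\Big(\frac1{s+2}\Big).
\]
By Hermite interpolation of logarithms, we can choose the real polynomial $q$ so that $E(\ii\omega_j+\ii x)$ has $N$-jet $x/\omega_j$, and $E$ has constant $N$-jet $1$ at the nodes with $|k|\ne1$. At $s=0$ the prefactor is positive, so the logarithm there can be taken real. For some $c_0>0$, the function $E-c_0s$ is bounded and analytic on $\Re s\ge-1$.

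For small rational $\kappa>0$, let $Y^*=\frac43+\kappa E$, and write
\[
Y^*=\kappa c_0s+\tfrac13+\kappa\textstyle\sum_{i\le n}\Lambda_{\eta_i}+\tilde Y.
\]
Then $\tilde Y=1+O(\kappa)$ has positive real part on $\Re s\ge-1$. Poisson's formula and conjugate symmetry give
\[
\tilde Y(s)=\frac2\pi\int_0^\infty\Lambda_\eta(s)\Re\tilde Y(-1+\ii\eta)\,d\eta.
\]

Use the norm $\sup_{\Re s\ge-1/2}|\cdot|/(1+|s|)$. On that half-plane, $\int_0^\infty|\Lambda_\eta(s)|\,d\eta=O(\log(2+|s|))$, and the tails of the integral tend to zero on bounded sets. The tails therefore tend to zero in norm. Thus $\tilde Y$ is a norm limit of Riemann sums with positive rational weights and frequencies.

Replace $\tilde Y$ by such a sum, and replace $\kappa c_0$ by a nearby rational number. Then adjust the first $n$ weights to restore the jets of $Y^*$. The adjusted weights are rational and close to $\kappa$. We obtain $Y_{\text c}$ of the form~\eqref{eq:core}, arbitrarily close to $Y^*$ in norm and with the same jets.

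Outside small discs around $\pm\ii\omega_j$, the function $|E(s)|/(1+|s|)$ is bounded below on the half-plane. By the maximum principle on those discs, $(Y_{\text c}-\frac43)/(\kappa E)$ is uniformly close to $1$ on $\Re s\ge0$. This proves a).

The data of $Y=(1/4+1/Y_{\text c})^{-1}$ are real and rational, with $a_{j,1}=9\kappa/(16\omega_j)$. At the nodes with $|k|\ne1$ we have $1<Y<2$. This proves b), and c) holds by construction.\hfill$\square$

\section{Justification of Lemma~\ref{lem:gate}}\label{app:gate}
Give the load bus capacitance $1$, the junction capacitance $C$, and the line between them inductance $L$. At first omit the trap, the inductance of the line to the hub, and all losses except the resistance $1/4$. The characteristic polynomial is
\begin{equation}\label{eq:cubic}
LCs^3+L(4-Ch)s^2+(1+C-4Lh)s+4-h.
\end{equation}
Its Routh--Hurwitz quantity is
\[
(4-Ch)(1+C-4Lh)-C(4-h).
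\]
A negative value forces a root with positive real part. The quantity equals $(4-h)(1-h)$ when $4L=C=1$, and $C(1-C)$ when $4L=h=1$. Take $C$ slightly below $1$, and then $4L$ slightly above $1$, with $4L(1-\mu_1)<1$. The cubic is then Hurwitz at $h=1$ and unstable on $[1+\mu_1,2]$.

Now add the trap, a series inductor and capacitor of admittance $\epsilon s/(s^2+\omega_0^2)$, with $\omega_0^2=1/L$. The rest of the loaded gate presents at the junction the admittance
\[
Y_J(s)=Cs+4+\frac{s-h}{Ls(s-h)+1},
\]
and $\Re Y_J(\ii\omega_0)=4-1/(Lh)$. For small $\epsilon$, three eigenvalues remain near the roots of~\eqref{eq:cubic}. The other two are
\[
\ii\omega_0-\frac{\epsilon}{2Y_J(\ii\omega_0)}+O(\epsilon^2)
\]
and its conjugate, uniformly for $h\in[h_-,1-\mu_1]\cup\{1\}$. Their real part is negative at $h=1$ and positive on $[h_-,1-\mu_1]$.

A small inductance in the line to the hub adds one large negative eigenvalue and moves the others slightly. By compactness, all the conclusions survive this change and the addition of sufficiently small losses. All values can be chosen rational.\hfill$\square$

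\section{Justification of Proposition~\ref{prop:real}}\label{app:real}
\emph{Step 1: Tuning the core.} Apply Lemma~\ref{lem:nf} to $\varepsilon F$, with the base data of Lemma~\ref{lem:core}. For small rational $\varepsilon$, a small change of the tuning weights gives $Y^0=(1/4+1/Y_{\text c})^{-1}$ the data required at $\alpha=0$. Lemma~\ref{lem:core}a) still holds, by continuity of eigenvalues and because $Y_{\text c}(\ii\omega_j)=4/3$.

Let $Y$ be any admittance with the data required at a given small $\alpha$. The equation $Y(s)=1+\mu$ has an analytic root $s_j(\mu)$ near $\ii\omega_j$. By~\eqref{eq:hb} at $\rho=0$, its $N$-jet is that of $\ii\omega_j+\lambda_j(0,\mu)$. Hence
\begin{equation}\label{eq:root}
\Re s_j(\mu)=\tfrac\varepsilon2F_j(0,\mu,\alpha)+O(|\mu|^{N+1}).
\end{equation}
By Cauchy's estimates, the remainder is uniform over such $Y$ close to $Y^0$ on a fixed disc around $\ii\omega_j$. In case c), we can therefore fix $\mu_1\in(0,1)$ such that all these $Y$ have $\Re s_1(\mu)>0$ for $\alpha=0$ and $0<|\mu|\le\mu_1$. Decrease $h_-$ if needed so that $h_-<1-\mu_1$. Outside case c), take any $h_-$ and $\mu_1$ allowed by Lemma~\ref{lem:gate}.

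\emph{Step 2: Attaching the gate.} Attach the gate of Lemma~\ref{lem:gate}, with all its inductances and capacitances divided by a large integer $\Omega$. The admittance $Y$ is a fractional linear function of $Y_{\text c}$, whose coefficients are polynomials in $s/\Omega$ over $\mathbb Q$. For small losses and large $\Omega$, this function is close to $(1/4+1/Y_{\text c})^{-1}$ near the nodes.

Inverting it and using Lemma~\ref{lem:core}c), we find tuning weights that give $Y$ exactly the required data. They are rational functions of $\alpha$ over $\mathbb Q$. At $\alpha=0$ they are close to the weights of Step~1, and so they are positive.

As $\Omega\to\infty$, the matrix $J(h)/\Omega$ tends to a block triangular matrix, uniformly for bounded $h$. Its diagonal blocks are zero and the Jacobian of the grounded gate. So the instabilities in Lemma~\ref{lem:gate} persist. Together with~\eqref{eq:root} and $Y(0)<2$, this proves c).

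At $h=1$ the gate block is Hurwitz. The remaining eigenvalues then converge to those of the system in which the gate is replaced by its steady-state equations~\cite[Ch.~2]{kko}. For small losses, that system is close to the core loaded by the conductance $-4/3$. So $J(1)$ has one simple eigenvalue near each $\pm\ii\omega_j$, and its other eigenvalues have negative real parts. Since $Y(\pm\ii\omega_j)=1$, the former are exactly $\pm\ii\omega_j$. This persists for small $\alpha$. The value $Y(0)$ is fixed by $g_{0,0}$, so a) follows.

\emph{Step 3: Reduction.} The function $W(s)=(sD-A)^{-1}B_1Y(s)$ is analytic at the nodes. It satisfies $C_1W=1$ and $(sD-A)W=B_1Y$. Using its Taylor series, define the real polynomial map
\[
\Xi(z,\mu,\alpha)=\textstyle\sum_kW(\ii k\cdot\omega+\ii\mathcal M)\,y_k,
\]
truncated after order $2N+1$. Terms of these orders involve only $N$-jets at the nodes. By~\eqref{eq:hb}, $\chi=\Xi$ with $\dot z_j=(\ii\omega_j+\lambda_j)z_j$ solves~\eqref{eq:lure} through order $2N+1$.

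The vectors $W(\pm\ii\omega_j)$ are the critical eigenvectors of $J(1)$. Hence $\chi=\Xi+\psi$, with $\psi$ in the stable subspace of $J(1)$, defines local coordinates $(z,\psi)$. The center manifold is a graph $\psi(z,\mu,\alpha)$ that vanishes at $z=0$. For each small $\alpha$, the invariance equation determines its Taylor coefficients in $(z,\mu)$ uniquely, order by order. They therefore vanish through order $2N+1$.

Truncating $\lambda_j$ after degree $N$, we obtain on the manifold
\[
\dot z_j=(\ii\omega_j+\lambda_j)z_j+O\big(\|z\|(\|z\|^2+|\mu|)^{N+1/2}\big).
\]
The bound is uniform in $\alpha$ by joint smoothness. This gives~\eqref{eq:amp}, and~\eqref{eq:root} gives the rest of b).\hfill$\square$

\section{Justification of Lemma~\ref{lem:search}}\label{app:search}
All implied constants depend only on $l$ and $d$. Initially $|q_j|^2$ and $|w_j|^2$ lie in $[1/2,3/2]$. By~\eqref{eq:q}, $|q_j|^2$ stays in this interval. Moreover, $|q_j|=1+O(\delta^{4l+9})$ for $\tau\ge1/\delta$, and for all $\tau$ if $\xi(0)=\xi^*$.

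The argument of $q_j$ advances at the rate $\delta^{4j}+O(\delta^{4l+9})$. So $X_j$ vanishes in every interval of length $7\delta^{-4l}$. Since $|X_j'|\le1/\delta$, the integral of $\beta(X_j)$ over such an interval is at least $\delta^4/2$.

The tracking error $\zeta_j=w_je^{-\ii X_j}-1$ satisfies
\[
\zeta_j'=\beta(X_j)\big(e^{-\ii X_j}-1-\zeta_j\big)+O(\delta^{4l+8}).
\]
Separating the cases $|X|\le\delta^2$ and $|X|>\delta^2$ gives $\beta(X)|e^{-\ii X}-1|\le\beta(X)\delta^2+2\delta^{4l+8}$. We also have $\int_0^\tau\exp(-\int_s^\tau\beta)\,ds=O(\delta^{-4l-4})$. Variation of constants yields
\[
|\zeta_j(\tau)|\le|\zeta_j(0)|e^{-\int_0^\tau\beta}+\delta^2+O(\delta^4).
\]
As $|\zeta_j(0)|<2.3$, we get $|w_j|<4$, so the boundary of $\mathcal K$ is not reached. For $\tau\ge T$ we have $\int_0^\tau\beta\ge1/(15\delta)$, and hence $|\zeta_j|\le2\delta^2$. If $\xi(0)=\xi^*$, then $\zeta_j(0)=0$ and this bound always holds. In either case $U=O(\delta^4)$, which proves a).

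For b), suppose that $Q<\delta$. Then $e^{\ii X_0}=-1+O(\sqrt\delta)$, and $e^{\ii X_j}=1+O(\sqrt\delta)$ for $j\ge1$. Since $|X_0|<5$, the vector $X$ is within $O(\sqrt\delta)$ of a point $\pm(\pi,2\pi\mathbf n)$ with $\mathbf n\in\mathbb Z^l$. At that point,
\[
|\alpha_0\hat P|=\alpha_0(2\pi)^d|P(\mathbf n)|\ge\pi\nu.
\]
The gradient of $\alpha_0\hat P$ is $O(\nu^{1-d})$, and $\nu^{1-d}\sqrt\delta=\nu^2$. Hence $Q\ge\nu^2>\delta$, a contradiction.

For c), choose angles with cosines $\pi/4$ for $j=0$ and $2\pi\nu n_j$ for $j\ge1$. Wait until $\arg q_l$ reaches its angle, then until $\arg q_{l-1}$ does, and so on down to $q_0$. This takes time $O(\delta^{-4l})\le T$. Each argument moves by only $O(\delta^4)$ during the later waits. At the end, $X=(\pi,2\pi\mathbf n)+O(\delta^4/\nu)$, so $Q=O(\delta^4)\le\delta^3$.\hfill$\square$

\section{Justification of Proposition~\ref{prop:dyn}}\label{app:dyn}
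Put $\sigma=\rho/r$. Identify the hyperplane $\sum_j\sigma_j=1$ with the $\xi$-space by a rational affine map, so that the simplex $\sigma\ge0$ contains $\mathcal K$ in its interior. Let $f_j$ be the components of $f$ in the coordinates $\sigma$. They sum to zero. Let $b=\prod_j\sigma_j$, which is bounded below on $\mathcal K$.

Both families have the form
\[
F_j=\Theta\,\frac{b}{\sigma_j}f_j+\Gamma,
\]
with scalar functions $\Theta>0$ and $\Gamma$. A perturbed solution with $0<r\le r_0$ then satisfies
\begin{equation}\label{eq:polar}
\dot\xi=\Theta bf+O(\mathrm e),\qquad \dot r/r=\Gamma+O(\mathrm e),
\end{equation}
where $\mathrm e=(r+|\mu|)^N$. By~\eqref{eq:pert}, it cannot reach or leave $r=0$ in finite time.

We use the times $d\theta=\Theta\,dt$ and, within $\mathcal K$, $d\tau=b\,d\theta$. On the simplex, $f=O(1/\nu)$ and $\nabla_\xi Q=O(\nu^{-2d})$. So for fixed small $\nu$ and $\mathrm e\le\Theta$,
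\begin{equation}\label{eq:lip}
|dQ/d\theta|+|dU/d\theta|\le1/\delta.
\end{equation}
We choose $N$ last, larger than the degrees of both families and large enough for the estimates below.

\subsection{The Family $F^{\mathrm I}$}
Let $\nu=\mu^2$ and $M'=4M+1$, and define
\begin{align*}
H&=1-\Big(\frac{\delta^2}{Q+\delta^3}\Big)^5-\Big(\frac U\delta\Big)^5,\\
\Theta&=(r\nu)^M(Q+\delta^3)^5\textstyle\prod_j\beta(X_j)^{-1},\\
\Gamma&=\Theta H-r^{M'}+\nu^{M'}(\nu-\alpha_0).
\end{align*}
Take $M$ so large that $\Theta H$ and all $\Theta bf_j/\sigma_j$ are polynomials in $(\rho,\nu,\alpha)$ divisible by $r\nu$, and that $(r\nu)^{2M}\le\Theta\le r\nu$ for small $r$ and $\nu$. Then $F^{\mathrm I}$ is admissible and satisfies~\eqref{eq:lin}.

Put $r_-=\nu^{M'}/4$ and $r_+=\nu^{1/M'}$. For large $N$, we have $\mathrm e/\Theta\le\delta^{4l+10}$ when $r_-\le r\le r_+$. In this annulus, \eqref{eq:lip} holds and the error in~\eqref{eq:polar} is within the tolerance of Lemma~\ref{lem:search}.

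\emph{Proof of a).} Since $\nu\le\alpha_0/2$ and $N>2M'+2$,
\[
\dot r/r\le\Theta H-\tfrac12\big(r^{M'}+\nu^{M'+1}\big).
\]
As $\Theta H\le r\nu$, the right side is at most $-\nu^{M'+1}/4$ when $r\le r_-$ or $r\ge r_+$. Hence $r(t)\le\max(r(0),r_+)<r_0$. A solution that does not tend to zero must eventually remain in the annulus.

Suppose that such a solution has $Q\le\delta^3$ or $U\ge1/4$ at some later time. By~\eqref{eq:lip}, $H\le1-(5\delta)^{-5}$ during the next $\delta^4$ units of $\theta$. So $\log r$ falls by at least a constant times $1/\delta$. This is impossible, because $\log(r_+/r_-)=O(\log(1/\nu))$. Therefore $U<1/4$ and $Q>\delta^3$ at all late times, which contradicts Lemma~\ref{lem:search}c).

\emph{Proof of b).} Start from $r=\nu$ and $\xi=\xi^*$. While $r_-\le r\le r_+$, Lemma~\ref{lem:search} gives $U\le\delta^3$ and $Q\ge\delta$, so $1/2\le H\le1$. At $r=\nu$,
\[
\dot r/r\ge\tfrac12\nu^{4M}-2\nu^{4M+1}-O(\mathrm e)>0.
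\]
At $r=r_+$,
\[
\dot r/r\le r_+\nu-\nu+\nu^{M'+1}+O(\mathrm e)<0.
\]
Hence $r$ remains in $[\nu,r_+]$.

\subsection{The Family $F^{\mathrm{II}}$}
Now let $\nu=r$, so that $\delta$ and $T$ vary with $r$. Define
\begin{align*}
\Pi&=\Big(1+\big((Q+U)/\delta^2\big)^{4l+11}\Big)^{-1},\\
\Theta&=r^M\Pi^{-1}\textstyle\prod_j\beta(X_j)^{-1},\\
\Gamma&=\Theta\,\delta^{8l+15}\big((\alpha_0-r)\Pi-\delta^{4l+10}\big)+\mu^2.
\end{align*}
For large $M$, the family $F^{\mathrm{II}}$ is polynomial and admissible, and it satisfies~\eqref{eq:lin}. Let $\mu=0$. Since $\Theta\ge r^M$, a large $N$ makes $\mathrm e/\Theta$ smaller than any prescribed power of $\delta$. In particular,
\begin{equation}\label{eq:slow}
\frac{d\log r}{d\theta}=\delta^{8l+15}\big((\alpha_0-r)\Pi-\vartheta\,\delta^{4l+10}\big),
\end{equation}
where $\vartheta$ is a function of time with values in $[1/2,2]$. Thus $r$ decreases until $r\le\alpha_0$, and this inequality then persists.

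Suppose that $U\le1/4$ and $r\le\alpha_0$ at a time $\tau_0$. Freeze $\nu$, $\delta$, and $T$ at their values there. Over the next $3T$ units of $\tau$, as long as $\xi\in\mathcal K$, equation~\eqref{eq:slow} limits the relative change of $r$ to $O(\delta^{4l+10})$. We have $\nu\,\partial_\nu f=O(1/\nu)$ and $\nu\,\partial_\nu Q=O(\nu^{-2d})$. Freezing therefore changes $f$ and $Q$ by $o(\delta^{4l+9})$, and~\eqref{eq:lip} remains valid. So Lemma~\ref{lem:search} applies on this whole window.

Restart the argument at $\tau_0+T$, and continue in the same way. Successive values of $T$ differ by a factor of less than two, so the intervals on which the conclusions hold overlap. For all $\tau\ge\tau_0+T$ we obtain $U\le2\delta^3$. If $P$ has no zero, we also obtain $Q\ge\delta/2$.

\emph{Proof of c).} When $Q+U\ge\delta/2$, we have $\Pi\le(2\delta)^{4l+11}$. Then~\eqref{eq:slow} gives $\dot r\le-r^n$ for a fixed $n$. The same inequality holds when $r\ge\alpha_0$. It can therefore fail only during the $T$ units of $\tau$ after the first time at which $U\le1/4$ and $r\le\alpha_0$. That period is finite in $t$, and $r$ changes by a factor of less than two during it. Hence $r(t)\le2r(0)$ and $r\to0$.

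\emph{Proof of d).} Start from $r=\alpha_0$ and $\xi=\xi^*$, and suppose that $r\to0$. Then $\tau\to\infty$, because $d\log r/d\tau$ is bounded. Let $\mathbf n$ be a zero of $P$. At all late times, $r\le\alpha_0/2$ and $|\mathbf n|_\infty\le1/(7r)$.

By Lemma~\ref{lem:search}c), every late window $[\tau,\tau+3T]$ has a time in its middle third at which $Q+U\le4\delta^3$. By~\eqref{eq:lip}, $\Pi\ge1/2$ during the next $\delta^4$ units of $\theta$. Over the window, the first term in the parentheses of~\eqref{eq:slow} thus has integral at least a constant times $r\delta^4$. The second has integral $O(T\delta^{4l+10})=O(\delta^5)$, which is of smaller order.

Hence $r(\tau+3T)>r(\tau)$ for every late $\tau$. Iterating gives an increasing sequence of values of $r$ along times that tend to infinity. This contradicts $r\to0$.\hfill$\square$

\begin{thebibliography}{99}
\bibitem{liu2018} J. Liu, W. Zhang, and G. Rizzoni, ``Robust stability analysis of DC microgrids with constant power loads,'' \emph{IEEE Trans. Power Syst.}, vol.~33, 2018.
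\bibitem{sun} Z. Sun, S. Jiang, X. Peng, X. He, and H. Geng, ``Passivity-based decentralized stability criterion and active-damping design for DC microgrids,'' arXiv:2611.30503, 2026.
\bibitem{herrera} L. Herrera, W. Zhang, and J. Wang, ``Stability analysis and controller design of DC microgrids with constant power loads,'' \emph{IEEE Trans. Smart Grid}, vol.~8, 2017.
\bibitem{marx} D. Marx, P. Magne, B. Nahid-Mobarakeh, S. Pierfederici, and B. Davat, ``Large signal stability analysis tools in DC power systems with constant power loads and variable power loads---A review,'' \emph{IEEE Trans. Power Electron.}, vol.~27, 2012.
\bibitem{cavanagh} K. Cavanagh, J. A. Belk, and K. Turitsyn, ``Transient stability guarantees for ad hoc dc microgrids,'' arXiv:1707.01525, 2017.
\bibitem{source} J. Liu, Y. Zhang, A. J. Conejo, and F. Qiu, ``Ensuring transient stability with guaranteed region of attraction in DC microgrids,'' arXiv:2205.10246, 2022.
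\bibitem{ahmadi} A. A. Ahmadi and P. A. Parrilo, ``Stability of polynomial differential equations: Complexity and converse Lyapunov questions,'' arXiv:1308.6833, 2013.
\bibitem{blondel} V. D. Blondel, O. Bournez, P. Koiran, and J. N. Tsitsiklis, ``The stability of saturated linear dynamical systems is undecidable,'' \emph{J. Comput. Syst. Sci.}, vol.~62, 2001.
\bibitem{zhong} N. Zhong, ``Computational unsolvability of domains of attraction of nonlinear systems,'' \emph{Proc. Amer. Math. Soc.}, vol.~137, pp.~2773--2783, 2009.
\bibitem{graca} D. S. Gra\c{c}a and N. Zhong, ``Robust non-computability of dynamical systems and computability of robust dynamical systems,'' arXiv:2305.14448, 2023.
\bibitem{korda} M. Korda, ``Lyapunov stability of polynomial vector fields is undecidable,'' arXiv:2609.22058, 2026.
\bibitem{shevchenko} I. O. Shevchenko, J. Liu, and X. Liu, ``Global asymptotic stability of homogeneous polynomial vector fields is undecidable,'' arXiv:2610.12434, 2026.
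\bibitem{faria} T. Faria and L. T. Magalh\~aes, ``Realisation of ordinary differential equations by retarded functional differential equations in neighbourhoods of equilibrium points,'' \emph{Proc. Roy. Soc. Edinburgh Sect. A}, vol.~125, 1995.
\bibitem{choi} Y. Choi and V. G. LeBlanc, ``Toroidal normal forms for bifurcations in retarded functional differential equations I: Multiple Hopf and transcritical/multiple Hopf interaction,'' arXiv:math/0505392, 2005.
\bibitem{manley} J. M. Manley and H. E. Rowe, ``Some general properties of nonlinear elements---Part I. General energy relations,'' \emph{Proc. IRE}, vol.~44, 1956.
\bibitem{foster} R. M. Foster, ``A reactance theorem,'' \emph{Bell Syst. Tech. J.}, vol.~3, 1924.
\bibitem{richardson} D. Richardson, ``Some undecidable problems involving elementary functions of a real variable,'' \emph{J. Symbolic Logic}, vol.~33, 1968.
\bibitem{vander} A. Vanderbauwhede, ``Centre manifolds, normal forms and elementary bifurcations,'' \emph{Dynamics Reported}, vol.~2, pp.~89--169, 1989.
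\bibitem{mati} Y. V. Matiyasevich, \emph{Hilbert's Tenth Problem}. MIT Press, 1993.
\bibitem{manders} K. L. Manders and L. Adleman, ``NP-complete decision problems for binary quadratics,'' \emph{J. Comput. Syst. Sci.}, vol.~16, 1978.
\bibitem{kko} P. Kokotovi\'c, H. K. Khalil, and J. O'Reilly, \emph{Singular Perturbation Methods in Control: Analysis and Design}. Academic Press, 1986.
\end{thebibliography}

\end{document}
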